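# Comparing Tree Likelihoods Is NP-Hard for Markov Alternatives to the Poisson Indel Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Poisson Indel Process (PIP) of Bouchard-Côté and Jordan, the likelihood ratio of two phylogenies, given the homologies among the observed characters, can be computed in linear time. We ask whether a Markov chain on strings can offer the same. The PIP is not such a chain, because its characters carry hidden coordinates. We consider the Markov models that keep its deletions and substitutions and insert single characters at efficiently computable rates, bounded above by a constant and below by an inverse polynomial. For each such model, under a mild condition on the root distribution, we prove that it is NP-hard to decide which of two trees on $n$ taxa is more likely, even when the likelihoods differ by a factor $\exp(n^{1-\epsilon})$. This general result uses exponentially short branches. For the TKF91 model, and for the version of the PIP that inserts into a uniformly chosen slot, we prove the same bound at every fixed branch length.

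## 1 Introduction

Insertions and deletions carry phylogenetic information, but using it requires summing over the ancestral histories that could have produced the data. The difficulty remains when we are told which observed characters are homologous. Two characters that never appear in the same taxon may have coexisted in an ancestor, and the data need not reveal their order there.

One line of work carries out this sum for the model of Thorne, Kishino and Felsenstein (TKF91) [2]. The general recursions [3, 4, 5] are exponential in the number of taxa. The indel peeling algorithm of Lunter et al. [6, 7] takes the homologies as given and is often fast, but it is exponential when many columns are mutually unordered. Other methods discard improbable histories [8]. A recent survey is [9].

A second approach is to change the model. Bouchard-Côté and Jordan [1] kept the deletions and substitutions of TKF91 and made the total insertion rate independent of the sequence length. In the resulting *Poisson Indel Process* (PIP), the probability of an alignment factorizes over its columns. This raises two questions. Was a change of model necessary, or is there an undiscovered fast algorithm for TKF91? And how much of a more realistic insertion process can be restored without losing tractability?

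Existing hardness results do not answer these questions. They concern optimization, over alignments [10], trees [11] or parsimonious indel histories [12]. We know of no previous hardness result for the TKF91 likelihood with both the tree and the homologies given.

We answer both questions for that likelihood. Among Markov chains on strings with single-character insertions, subject to the bounds in Section 3.2, no choice of insertion rates gives a tractable model unless P = NP. Even telling apart two trees whose likelihoods differ by a nearly exponential factor is NP-hard. The general proof uses very short branches, and a second proof removes this restriction for a family that includes TKF91. That family also contains a model whose total insertion rate is constant. A constant rate is therefore not enough for tractability: the PIP also depends on the way it chooses insertion positions.

Section 2 reviews homology structures and the PIP. Section 3 defines the models and states the results. Section 4 constructs the hard instances, and Section 5 discusses their scope. The proofs of the two theorems are in the appendices.

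## 2 Background

Strings over a finite alphabet $\Sigma$ evolve down a rooted tree $\tau$ with $n$ leaves. In every model considered here, each character is deleted at rate $\mu>0$. It undergoes substitutions according to an irreducible reversible rate matrix $\theta$ with stationary distribution $\pi$.

A *homology structure* $h$ [7] consists of the leaf strings and the partition of their positions into *columns* of homologous characters. The left-to-right orders of the leaves generate a partial order on the $|h|$ columns. The multiple alignments that display $h$ correspond bijectively to the linear extensions of this order, and we write $e(h)$ for their number. The likelihood $L_\tau(h)$ is the probability that evolution on $\tau$ produces $h$.

In the PIP, insertions occur at total rate $\lambda$, and the root has a Poisson number of characters with mean $\lambda/\mu$. Each character receives a letter drawn from $\pi$ and an independent uniform *coordinate* in $[0,1]$. It keeps this coordinate, and strings are sorted by coordinate. Summing the formula of [1, Section 4] over the alignments that display $h$ gives

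$$
L_\tau(h)=e(h)\,\frac{\|\nu\|^{|h|}}{|h|!}\,e^{(p(c_\emptyset)-1)\|\nu\|}\prod_{c\in h}p(c). \tag{1}
$$

Here $\|\nu\|=\lambda(\|\tau\|+1/\mu)$, where $\|\tau\|$ is the total branch length, and $c_\emptyset$ is the empty column. Each column probability $p(c)$ takes $O(n)$ operations, counting real arithmetic and exponentials at unit cost.

**Proposition 1.** *Under the PIP, $L_\tau(h)/L_{\tau'}(h)$ can be computed in $O(n|h|)$ operations, and $L_\tau(h)$ has a fully polynomial randomized approximation scheme.*

This follows directly from known results. The factor $e(h)$ cancels from the ratio. It also has such an approximation scheme [13], although computing it exactly is #P-complete [14].

## 3 Markov Insertion Processes

### 3.1 Coordinates and slots

A string of length $k$ has $k+1$ *slots*, numbered $0,\dots,k$, where a character can be inserted. A uniformly random insertion position could mean a uniform coordinate or a uniform slot. A footnote in [1] specifies coordinates, and (1) concerns that process. We call the other process the *slot PIP*. The two differ only in how they order the characters. The slot PIP is Markov on strings by definition.

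**Proposition 2.** *If $|\Sigma|\ge2$, the string-valued process of the PIP is not Markov.*

*Proof.* Observe one lineage at times $0,t,2t$, and let $t\to0$. The trajectories $\mathsf{AC},\mathsf A,\mathsf{AC}$ and $\mathsf{AC},\mathsf A,\mathsf{CA}$ both have probability of order $t^2$, arising from one deletion and one insertion. The coordinate of $\mathsf A$ is the smaller of two uniform variables, so the ratio of these probabilities tends to $2$. If the first string is $\mathsf{CA}$ instead, the ratio tends to $1/2$. For a Markov process the two ratios would be equal. ∎

### 3.2 The models

In a *Markov insertion model*, the letter $\mathsf x$ is inserted into slot $i$ of the current string $y$ at rate $\lambda(y,i,\mathsf x)$. The root string has distribution $q$. We call the model *admissible* if two conditions hold.

1. There is a constant $c_0$ such that, for all $y$, $i$ and $\mathsf x$,
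$$
(|y|+2)^{-c_0}\le\lambda(y,i,\mathsf x)\le c_0,\qquad q(y)\ge \exp\{-(|y|+2)^{c_0}\}.
$$
2. The rates can be computed to within $1/u$ in time polynomial in $|y|+u$.

The rates may depend on length, position and the whole sequence context. Neither reversibility nor stationarity is assumed.

A *linear model* has parameters $a>0$ and $0\le b<\mu$, a stationary root, and rates

$$
\lambda(y,i,\mathsf x)=\pi_{\mathsf x}\,\frac{a+b|y|}{|y|+1}.
$$

TKF91 is the case $a=b$, and the slot PIP is the case $b=0$. Linear models with rational parameters are admissible.

### 3.3 Lower bounds

Fix a model and $\epsilon\in(0,1)$. The *comparison problem* takes as input a homology structure $h$ on $n$ taxa and two rooted binary trees $\tau,\tau'$, with the promise that

$$
|\log L_\tau(h)-\log L_{\tau'}(h)|\ge n^{1-\epsilon}.
$$

It asks which likelihood is larger.

**Theorem 3.** *For every admissible Markov insertion model and every $\epsilon\in(0,1)$, the comparison problem, with branch lengths given in binary, is NP-hard.*

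**Theorem 4.** *For every linear model, every fixed $t>0$ and every $\epsilon\in(0,1)$, the comparison problem is NP-hard on trees in which all branches have length $t$.*

In both theorems the sequences have length at most two, and the two trees differ only in the labelling of their leaves. The proofs are given in Appendices A and B.

Applying the theorems with $\epsilon/2$ shows that, in these settings, no polynomial-time algorithm approximates $L_\tau(h)$ within a factor $\exp(n^{1-\epsilon})$ unless P = NP. No randomized algorithm does so unless RP = NP. Both conclusions of Proposition 1 are thus lost.

## 4 Construction of the Hard Instances

All observed letters will be the same letter $\mathsf A$. We start from a partial order $\prec$ on $m$ columns called *markers*. A *ranking* is an order-preserving bijection $\sigma$ from the markers to $\{1,\dots,m\}$.

A *left probe* for marker $j$ is a taxon with string $(s,j)$, where the *singleton* $s$ is homologous to no other observed character. A *right probe* has string $(j,s)$.

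The tree has unit or equal branch lengths and depends on integers $S\ge1$ and $\ell\ge2$. It has three parts.

- **Header.** On one side of the root is a caterpillar. It has one leaf with string $(j)$ for each marker $j$, and one leaf with string $(j,j')$ for each pair $j\prec j'$.
- **Blocks.** On the other side, a path called the *spine* descends through $S$ segments of $2\ell$ edges each. A leaf with the empty string hangs from the lower end of each edge, except at the midpoint of each segment, which is called a *site*. At a *near* site, a probe hangs by a single edge. At a *far* site, a probe hangs by a path of $\ell$ edges, whose interior vertices carry empty leaves. Block $i$ is the $i$th segment together with everything hanging from it.
- **Tail.** The spine continues for $\ell+m$ edges. The first $\ell$ carry empty leaves, and the last $m$ carry one leaf $(j)$ for each marker. One more empty leaf makes the last vertex binary.

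Thus $n=O(\ell S+m^2)$. Every marker occurs in both the header and the tail, so it is present at the root and along the spine in every block. The order of the markers at the root is unobserved, but the header forces it to be a ranking.

The probes form three multisets $\Phi,X,X'$, where $X$ and $X'$ consist of left probes and have equal size. There are $|\Phi|+|X|$ near sites and $|X|$ far sites. The tree $\tau$ has $\Phi$ and $X$ at the near sites and $X'$ at the far sites. The tree $\tau'$ is obtained by exchanging $X$ and $X'$.

The idea is as follows. At a far site, the other markers have been deleted before the singleton is inserted, so the probe does not respond to $\sigma$. At a near site, a left probe for $j$ is more probable when many markers precede $j$, since there are then more slots to its left. We will show that the likelihood is approximately proportional to

$$
\sum_\sigma\ \prod_{\text{near left probes}}x_{\sigma(j)}\prod_{\text{near right probes}}(1-x_{\sigma(j)}) \tag{2}
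$$

for some increasing sequence $x_1,\dots,x_m$, where $j$ denotes the marker of the probe. For example, TKF91 with short branches gives $x_p=(p+1)/(m+3)$. When the probes are repeated many times, the sum is dominated by the best ranking, and finding that ranking is a hard scheduling problem.

Under the PIP, $x_{\sigma(j)}$ is replaced by the coordinate of $j$, and (2) becomes the integral of a log-concave function over a polytope. Coordinates may lie arbitrarily close together, whereas ranks must be distinct integers. In this sense the PIP is a convex relaxation of the Markov models.

## 5 Discussion

The exponential worst-case cost of TKF91 cannot be reduced to a polynomial one unless P = NP, even if very large errors are allowed. In this respect a change of model, such as that of [1], was necessary. Theorem 3 shows that adjusting the insertion rates within the admissible class would not have sufficed. The PIP escapes because its state contains more than the string.

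Our instances are sparse, but for TKF91 the proportion of gaps is immaterial. Append a column with the letter $\mathsf A$ at every leaf. The root length is geometric and the descendants of different characters evolve independently, so the likelihood is multiplied by a factor that depends only on the unlabelled tree. Hardness therefore persists when all sequences have nearly the same length and almost all columns are free of gaps.

These are worst-case results, and our trees are unbalanced and not clock-like. They leave room for algorithms that work on typical data. They concern homology structures, and we make no claim about the probability of one particular column order under a tie-breaking convention. We do not know whether Theorem 3 holds at fixed branch lengths for all admissible models.

## A Proofs for General Insertion Rates

Fix an admissible model. Take $\ell=2$ and give every branch length $t$. Constants may depend on the model. We prove two lemmas and then deduce Theorem 3.

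**Lemma 5.** *There are numbers $0=x_0<x_1<\dots<x_m<x_{m+1}=1$, depending only on $m$ and the model, with the following properties.*

1. *Consecutive differences are at least some $\eta=1/\mathrm{poly}(m)$, and the $x_p$ can be computed in polynomial time to any inverse polynomial accuracy.*
2. *For a suitable $t=2^{-\mathrm{poly}(n)}$, each of $L_\tau(h)$ and $L_{\tau'}(h)$ is within a factor $2$ of $K$ times its sum (2), with the same $K>0$.*

*Proof.* Choose a size uniformly from $\{0,\dots,m-1\}$, and let $T$ be a uniform subset of $\{1,\dots,m-1\}$ of that size. For $1\le p\le m$, set

$$
g_p=\mathbb E\sum_{i=0}^{|T\cap[1,p-1]|}\lambda(\mathsf A^{|T|+1},i,\mathsf A),\qquad
g=\mathbb E\sum_{i=0}^{|T|+1}\lambda(\mathsf A^{|T|+1},i,\mathsf A),\qquad x_p=g_p/g .
$$

Each element belongs to $T$ with probability $1/2$. Hence $g_1$, $g_{p+1}-g_p$ and $g-g_m$ are all at least $(m+2)^{-c_0}/2$, while $g\le c_0(m+1)$. The expectations are hypergeometric sums with polynomially many terms. This proves part 1.

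For part 2, we identify the histories that produce $h$ with the fewest events.

- A marker must be deleted in every maximal subtree whose leaves lack it. One deletion suffices only if it occurs on the edge leading to that subtree.
- A singleton costs one event if it is inserted on the pendant edge of its probe. Otherwise it must be deleted in the sibling subtree, and it must also be either inserted somewhere or deleted in the header.
- Every substitution, and every unobserved character, costs at least one further event.

Let $D=O(nm)$ be the minimum number of events. It is the same for both trees, because each probe contains exactly one marker. A minimal history has root string $\mathsf A^m$, consisting of the markers in some ranking $\sigma$.

On the pendant edge of a near probe for $j$, such a history has $m-1$ deletions and one insertion. Integrating over their times amounts to taking these times independent and uniform. Number the other markers from left to right. The set of those alive at the insertion is then distributed as $T$. So the mean rate of an insertion on the required side of $j$ is $g_{\sigma(j)}$ for a left probe and $g-g_{\sigma(j)}$ for a right probe. At a far probe only $j$ is alive, and the rate is $\lambda(\mathsf A,0,\mathsf A)$.

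The minimal histories therefore contribute $K$ times (2), where

$$
K=q(\mathsf A^m)\,\mu^{D-S}\,t^D\,g^{|\Phi|+|X|}\,\lambda(\mathsf A,0,\mathsf A)^{|X|},
$$

up to a factor between $e^{-O(nDt)}$ and $1$ for the absence of other events. By admissibility, $K$ times (2) is at least $t^De^{-\mathrm{poly}(n)}$.

It remains to bound the histories with more than $D$ events. Suppose first that the root has at most $D+2$ characters, and simulate the edges in preorder. Until event $D+1$, the event rate is $O(D)$, and the total branch length is at most $2nt$. So these histories have probability at most $(CnDt)^{D+1}$ for a constant $C$.

If the root is longer, at least $D+1$ of its first $D+3$ characters must be deleted on the path to a fixed leaf. This has probability at most $(D+3)^2(\mu nt)^{D+1}$.

Both bounds are at most $t^{D+1}e^{\mathrm{poly}(n)}$, and part 2 follows. ∎

For a multiset $Y$ of probes, let $Y(\sigma)$ be the sum of $\log x_{\sigma(j)}$ over its left probes and $\log(1-x_{\sigma(j)})$ over its right probes.

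The next lemma uses the usual encoding of cliques by precedence constraints, as in [16]. The additional difficulty is that the spacing of the $x_p$ is almost arbitrary. We handle it by filling unwanted ranks with dummy markers.

**Lemma 6.** *Given a graph $G$ and an integer $\kappa$, one can construct $\prec,\Phi,X,X'$ in polynomial time such that*

$$
\max_\sigma(\Phi+X)(\sigma)-\max_\sigma(\Phi+X')(\sigma)
$$

*is at least $\eta/3$ if $G$ has a $\kappa$-clique, and at most $-\eta/3$ otherwise.*

*Proof.* Write $G=(V,E)$, $r=|V|+|E|$ and $z=\binom\kappa2$. We may assume that $2\le\kappa\le|V|$, that $z\le|E|$, and that $r$ is large. Put $m=r^2(r+1)$ and $f(p)=\log x_p$.

*Choice of ranks.* Divide the ranks into $r^2$ groups of $r+1$ consecutive ranks. The *spread* of a group is the increase of $f$ from its first rank to its last. It lies in $[\eta,\log(1/\eta)]$.

Estimate each spread to within ten percent, and sort the estimates into $O(\log r)$ dyadic classes. By the pigeonhole principle, we find $8r$ groups whose spreads lie in $[s,3s]$ for some $s\ge\eta/3$. Let $I^-$ and $I^+$ be the lowest and highest of these groups, with first ranks $p^-$ and $p^+$. Then

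$$
\Delta:=f(p^+)-f(p^-)\ge(8r-1)s .
$$

Declare $\kappa+z$ ranks of $I^+\setminus\{p^+\}$ and $r-\kappa-z$ ranks of $I^-\setminus\{p^-\}$ to be *free*.

*Markers and probes.* There is a marker for each vertex and each edge, with $e\prec v$ when $v$ is an endpoint of $e$. For each rank $p$ that is not free there is a dummy marker $d_p$, incomparable to all others. Let $H=\lceil(r+1)\eta^{-3}\rceil$, and compute integers $k_p\in[0,H]$ with $|k_p-Hx_p|\le1$.

- $\Phi$ has $k_p$ left probes and $H-k_p$ right probes for each $d_p$.
- $X$ has two left probes for each edge.
- $X'$ has $2z-1$ left probes for $d_{p^+}$ and $2|E|-2z+1$ left probes for $d_{p^-}$.

*The dummies stay in place.* Suppose $d_p$ has rank $p'\ne p$. By Pinsker's inequality, the relative entropy between Bernoulli distributions with parameters $x_p$ and $x_{p'}$ is at least $2\eta^2$. So the contribution of $d_p$ to $\Phi$ is smaller than at rank $p$ by at least

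$$
2H\eta^2-2\log(1/\eta)>2r\log(1/\eta),
$$

where the subtracted term accounts for the rounding of $k_p$. Both $X(\sigma)$ and $X'(\sigma)$ lie in $[-2r\log(1/\eta),0]$. Rankings with $\sigma(d_p)=p$ for all $p$ exist, so both maxima are attained at such rankings. On them, $\Phi$ and $X'$ are constant.

*The gap.* Consider such a ranking, with $k$ edges ranked in $I^+$. Then

$$
0\le X(\sigma)-X'(\sigma)-(2k-2z+1)\Delta\le6rs .
$$

The free ranks of $I^+$ can be occupied by any $\kappa+z$ vertices and edges that include both endpoints of each chosen edge, and by no other set. Hence $k\ge z$ is achievable exactly when at most $\kappa$ vertices span $z$ edges, that is, when there is a $\kappa$-clique. In that case the difference of the maxima is at least $\Delta\ge s$. Otherwise it is at most $-\Delta+6rs\le-s$. ∎

**Proof of Theorem 3.** Take the instance of Lemma 6, repeat every probe $N$ times, and choose $t$ by Lemma 5. There are at most $m!$ rankings. So $\log L_\tau(h)-\log L_{\tau'}(h)$ is within $\log(4\,m!)$ of $N$ times the difference in Lemma 6.

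We have $n\le N\,\mathrm{poly}(m)$. Taking $N$ to be a sufficiently large fixed power of $m$ gives $N\eta/3-\log(4\,m!)\ge n^{1-\epsilon}$. The promise then holds, and $\tau$ is the more likely tree exactly when $G$ has a $\kappa$-clique. ∎

## B Proofs for Fixed Branch Lengths

Fix a linear model, and rescale time so that $t=1$. Unobserved characters can no longer be neglected, and they make different probes dependent. We isolate them by Poisson thinning, as [1] does for empty columns, and then bound the dependence by a Peierls-type sum.

Here $\Phi$ is empty, so all probes are left probes. Let $j_i$ be the marker of the probe in block $i$. We assume that $m$ exceeds a constant depending on the model, and set

$$
\ell=m^{15},\qquad \rho=m,\qquad \delta=m^{-10},\qquad \alpha=a+bm,\qquad \gamma=\mu-b .
$$

Let $Z(\sigma)$ be the probability of producing $h$ with the markers in order $\sigma$ at the root. The likelihood is $\sum_\sigma Z(\sigma)$, summed over rankings.

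### B.1 A Poisson representation

**Letters.** Given the indel history, each column follows an independent stationary substitution process. The letters therefore contribute a factor that does not depend on $\sigma$.

For each marker, consider the $\ell$ spine edges just above each of its probes, and the first $\ell$ edges of the tail. On each of these stretches, replace $e^{\ell\theta}$ by the matrix with all rows equal to $\pi$. Each replacement changes the entries by factors $1+O(e^{-c'\ell})$ for some $c'>0$. After the replacements, every character in a probe contributes exactly $\pi_{\mathsf A}$, wherever the probe is placed. The letter factors of $\tau$ and $\tau'$ thus agree within a factor $\exp O(Sm^{-4})$. From now on we ignore letters.

**The root.** The stationary length distribution is $q_k\propto\prod_{i<k}(a+bi)/(\mu^kk!)$. As a function of $k$,

$$
q_{m+k}\binom{m+k}{m}\ \propto\ \frac{\prod_{i<k}(\alpha+bi)}{\mu^kk!}.
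$$

The right side is proportional to the stationary law of a chain with birth rate $\alpha+bk$ and death rate $\mu k$.

Attach an infinite *stem* above the root. On it, let the markers stand in order $\sigma$ and never be deleted, and let the other characters evolve at stationarity. Insertion into uniform slots makes their interleaving with the markers uniform. So, up to a factor depending only on $m$ and the model, $Z(\sigma)$ is the probability that this process produces $h$, with each marker giving its prescribed column. We regard the stem as block $0$.

**Families.** Attribute insertions at rate $b$ to each living character, and at rate $a$ to an outside source. An insertion attributed to a marker or to the source founds a *family*. Any other insertion joins the family of the character to which it is attributed.

Given where the markers are alive, the families form a Poisson process with founding rate at most $\alpha$. At a point at distance $d$ below its founding point, a family has expected size $e^{-\gamma d}$. In our tree at most six points lie at distance $d$ below any given point. Therefore

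$$
\mathbb P(\text{a family travels distance } d)\le6e^{-\gamma d}. \tag{3}
$$

A family is *short* if it stays within distance $\rho$ of its founding point. It is *visible* if it reaches a leaf.

**Anchors.** Independently of the attribution above, each new character chooses an *anchor* uniformly among the living characters and the left end of the string. It is placed immediately to the right of its anchor, which gives a uniform slot. To make this choice, we give each character an independent uniform mark and list the candidates in an order that does not involve $\sigma$. Marks are regarded as part of the families.

Starting from any character, follow anchors until a marker or the left end is reached. This *chain* is finite, since the stem has arbitrarily high points at which only markers are alive. Give the left end rank $0$. By induction on events, every string is sorted by the rank at which the chains end, and a living marker precedes the other characters whose chains end at it. So if the chain of the singleton in probe $i$ ends at $J_i$, that probe has the required order exactly when $\sigma(J_i)<\sigma(j_i)$.

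**Thinning.** Let $\mathbf P$ be the law conditioned on the event that the markers occur at exactly their prescribed leaves and no family is visible. Given where the markers are alive, no family is visible with probability

$$
\exp\Big\{-\int\big(a+b\cdot\#\{\text{markers alive at }x\}\big)\,v(x)\,dx\Big\},
$$

where $v(x)$ is the probability that a family founded at $x$ is visible.

This expression factorizes over markers and over the subtrees hanging from the spine, and all markers are alive on the spine in every block. Two facts follow. First, the conditioning event has the same probability in $\tau$ and $\tau'$, because every probe contains exactly one marker. Second, let $\omega_i$ record the marker deletions in block $i$ and the invisible families founded there. Then $\omega_0,\dots,\omega_S$ are independent under $\mathbf P$. Invisible families founded in the header or tail do not affect any $J_i$.

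Call a collection of visible families *valid* if it puts exactly one character in each probe, none in any other leaf, and no character in two leaves. Among the families that can belong to a valid collection, let $\nu_i$ be the intensity measure of those whose lowest-numbered probe is $i$. Its mass is at most $\int_0^\infty\alpha e^{-\gamma d}\,dd=\alpha/\gamma$.

Given the markers, the visible and invisible families are independent Poisson processes [17]. Hence

$$
Z(\sigma)=K_0\,\mathbf E\int \mathbf 1\big[(F_i)\text{ is valid and }\sigma(J_i)<\sigma(j_i)\text{ for all }i\big]\prod_{i=1}^S(\delta_\emptyset+\nu_i)(dF_i). \tag{4}
$$

Here $K_0$ is the same for all $\sigma$ and both trees, and $\delta_\emptyset$ is a unit mass representing the absence of a family.

On short families, $\nu_i$ depends only on $\omega_i$. On the other families, raise the founding rate in $\nu_i$ to $\alpha$. This can only increase (4), and it does not change the contribution in which all $F_i$ are short. After this change, the measure in (4) is a product $\prod_{i=0}^S\mathcal M_i$. The factor $\mathcal M_i$ is a measure on the *datum* $(\omega_i,F_i)$, with $F_0=\emptyset$, and it has mass at most $1+\alpha/\gamma=O(m)$.

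### B.2 Decoupling the probes

The *zone* of probe $i$ is the path of length $\ell/2$ immediately above it. For $i\ge1$, call datum $i$ *regular* if three conditions hold.

- **(a)** All its families, including $F_i$, are short.
- **(b)** In block $i$, no marker other than $j_i$ travels farther than $\rho$ from the spine.
- **(c)** If $F_i\neq\emptyset$, compute the chain of its singleton using only the markers and the families of this datum. All insertion points along this chain lie in the zone.

Datum $0$ is regular if none of its families extends more than $\rho$ below the root.

Put $R_i=0$ if datum $i$ is regular. Otherwise, let $R_i$ be the least integer $k\ge1$ such that its families meet no block $i'$ with $|i'-i|>k$.

**Lemma 7.** *For all $i$ and all $k\ge1$, we have $\mathcal M_i(R_i=k)\le\delta^k$.*

*Proof.* Suppose $R_i=k\ge2$. Then some family of the datum reaches probe $i$, or the top of segment $i+k$, from a founding point at least $2\ell(k-1)$ above it. Integrating $\alpha e^{-\gamma d}$ over these founding points bounds the mass by $O(m^2)e^{-2\gamma\ell(k-1)}\le\delta^k$.

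For $k=1$ we bound the mass of all irregular data. By (3), the failure of (a) has mass at most $\mathrm{poly}(m)e^{-\gamma\rho}$, and so does the irregularity of datum $0$.

For (b), consider a marker in a hanging subtree from whose leaves it is absent. Its law under $\mathbf P$ is the unconditioned law, multiplied by a weight at most $1$ and normalized. Deletion on the first edge shows that the normalizer is at least $(1-e^{-\mu})e^{-b}$. So the failure of (b) has mass $O(m^2e^{-\mu\rho})$.

Finally, suppose (a) holds and (c) fails. In the zone, choose $k_0\ge\ell/(5\rho)$ disjoint windows of length $2\rho$, all at distance at least $2\rho$ from the probe. The short family $F_i$ does not meet them. Let $Y_W$ be the number of non-marker characters of $\omega_i$ that are alive somewhere in window $W$. The expected population at a point is at most $\alpha/\gamma$, so $\mathbf EY_W=O(m\rho)$.

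Successive insertion points along the chain are at most $\rho$ apart. A chain that leaves the zone therefore has an insertion point in every window. At its first such point in $W$, a fresh mark ends the chain with probability at least $1/(1+Y_W)$. Given everything except the marks, the probability of leaving the zone is thus at most

$$
\prod_W\frac{Y_W}{1+Y_W}\le\Big(\frac{\bar Y}{1+\bar Y}\Big)^{k_0}\le\frac{\bar Y}{k_0}.
$$

Here $\bar Y$ is the average of the $Y_W$, and the first inequality uses the concavity of $\log\frac y{1+y}$. Integrating over $\omega_i$ and $F_i$ gives mass $O(m\cdot m\rho\cdot\rho/\ell)=O(m^{-11})$. For large $m$, the three bounds sum to less than $\delta$. ∎

**Lemma 8.** *Let $2\le M\le m$. There are $K>0$ and $\beta$, the same for both trees, with $c_1m^{-2}\le\beta\le1/(M-1)$, such that for every ranking $\sigma$,*

$$
Z(\sigma)=K\,e^{O(Sm^{-4})}\prod_{i\text{ near}}\big(1+\beta(\sigma(j_i)-M)\big).
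$$

*The constant $c_1>0$ and the implied constant depend only on the model.*

*Proof.* For $i\ge1$, let $y_i$ be the $\mathcal M_i$-mass of the regular data with $F_i\ne\emptyset$ whose chain, computed as in (c), ends at a rank below $\sigma(j_i)$. Let $y_0$ be the mass of the regular data in block $0$.

*The value of $y_i$.* The markers other than $j_i$ are exchangeable under $\mathcal M_i$. Hence

$$
y_i=u_i+(\sigma(j_i)-1)u_i',
$$

where $u_i$ is the mass for ending at the left end and $u'_i$ is the mass for ending at one specified marker other than $j_i$. Neither number depends on $\sigma$ or on which probe occupies the site.

At a far site, (b) keeps all markers other than $j_i$ out of the zone, so $u_i'=0$.

At the near sites, the ratio $u_i'/u_i$ does not depend on $i$. To see this, multiply both numbers by the probability of the conditioning event in block $i$. They become unconditioned probabilities, given that the markers survive along the spine, of events in which every family founded in the block is short. These events involve only the block and the part of the tree within distance $\rho$ below it. That region has the same shape for all near sites.

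We next bound these numbers from below. The families consisting of one character, founded on the pendant edge of the probe and surviving to the probe, have mass at least $ae^{-\mu-b}$. By Jensen's inequality, such a character is anchored at the left end with average probability at least $1/(1+m+\alpha/\gamma)$. Removing the irregular data costs $O(\delta)$, so $u_i=\Omega(1/m)$.

At a near site, consider instead one character founded on the spine edge just above the site, which reaches the probe and is deleted on the next spine edge. All markers are alive at its insertion, so the same argument gives $u_i'=\Omega(1/m)$.

At a near site, set $\beta=u_i'/(u_i+(M-1)u_i')$. The denominator is at most the mass of $\mathcal M_i$, which is $O(m)$, so $\beta$ satisfies the stated bounds. Moreover $\prod_{i=0}^S y_i$ is proportional to the product in the lemma, with a factor independent of $\sigma$ and of the tree. It remains to compare (4) with $K_0\prod y_i$.

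*Lower bound.* A regular datum cannot reach the zone of another block. So if all data are regular and $F_1,\dots,F_S$ are nonempty, the collection is valid and each chain agrees with the one computed in (c). This gives $Z(\sigma)\ge K_0\prod y_i$.

*Upper bound.* Choose $B=O(m)$ such that every $\mathcal M_i$ has mass at most $B$ and every $y_i$ is at least $1/B$. Fix the values $R_0,\dots,R_S$. Call $i$ *covered* if $|i-i'|\le R_{i'}$ for some $i'$ with $R_{i'}\ge1$. At most $3\sum_iR_i$ indices are covered.

If $i\geq1$ is not covered, datum $i$ is regular and no other datum reaches its zone. Validity then forces $F_i\ne\emptyset$, and $J_i$ is determined by datum $i$. So each uncovered index, including possibly $0$, contributes a factor at most $y_i$.

A covered index contributes at most $B$ if $R_i=0$, and at most $\delta^{R_i}$ otherwise, by Lemma 7. In either case its factor is at most $B^2\delta^{R_i}y_i$. Summing over the values $R_i$ gives

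$$
\frac{Z(\sigma)}{K_0\prod y_i}\le\sum_{R_0,\dots,R_S\ge0}(\delta B^6)^{\sum_iR_i}=(1-\delta B^6)^{-(S+1)}=e^{O(Sm^{-4})}.\qquad ∎
$$

### B.3 The reduction

**Proof of Theorem 4.** Minimizing the total weighted completion time of unit jobs on one machine, under precedence constraints, is strongly NP-hard [15, 16]. Reversing the order gives the following NP-hard problem. We are given a partial order on $r$ elements, nonnegative integer weights $w_j$ in unary, and an integer $T$. We must decide whether some linear extension $\sigma_0$ has $\sum_jw_j\sigma_0(j)\ge T$. We may assume that $r$ is large and that $1\le T\le r\sum_jw_j$.

Put

$$
Q=2(r+1)\sum_jw_j,\qquad M=Q(r+1)+1,\qquad m=M+r+1 .
$$

The markers are the $r$ given elements, a chain of $M$ markers below all of them, and one top marker above all of them. Rankings correspond to linear extensions through $\sigma(j)=M+\sigma_0(j)$.

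Let $X$ contain $2(r+1)w_j$ probes for each element $j$. Let $X'$ contain $2T-1$ probes for the top marker and $Q-2T+1$ probes for the marker of rank $M$. Both multisets have size $Q$. Repeat each probe $N$ times, so that $S=2NQ\le2Nm$.

For $u\ge0$ we have $u-u^2/2\le\log(1+u)\le u$. Per repetition, the logarithms of the products in Lemma 8 for $\tau$ and $\tau'$ are therefore

$$
2\beta(r+1)\sum_jw_j\sigma_0(j)\qquad\text{and}\qquad\beta(r+1)(2T-1),
$$

each reduced by an error between $0$ and $Q\beta^2(r+1)^2/2\le\beta(r+1)/2$. Their maxima over $\sigma_0$ differ by at least $\beta(r+1)/2\ge\beta$. The first maximum is the larger exactly when the scheduling instance has answer yes.

Now sum over the at most $m!$ rankings. The logarithm of the likelihood ratio, taken in favour of $\tau$ for a yes instance and of $\tau'$ for a no instance, is at least

$$
c_1Nm^{-2}-O(Nm^{-3})-\log m! .
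$$

Since $n=O(Nm^{16})$, this exceeds $n^{1-\epsilon}$ when $N$ is a sufficiently large fixed power of $m$. The construction takes polynomial time, which completes the proof. ∎
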